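\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Reg}{\mathcal{R}_n}
\newcommand{\Ent}{\mathcal{H}_\infty(\F,\gamma,n)}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\play}{\langle\bx,\by\rangle}

\title{Tight Bounds on Minimax Regret under Logarithmic Loss:\\ A Short Proof via Tree Gluing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bilodeau, Foster, and Roy (2020) bounded the minimax regret of sequential probability assignment in terms of the sequential entropy of the expert class. When the entropy at scale $\gamma$ is $\mathcal{O}(\gamma^{-p})$, their theorem gives the rate $\mathcal{O}(n^{\frac{p}{p+1}})$. Their proof passes through a dual game, as does the later proof of a sharper bound by Liu, Attias, and Roy (2024). We prove the sharper bound from the definitions in half a page, without leaving the original game. Duality is replaced by the observation that two context trees can be glued under a common root. The proof uses no minimax theorem, no expectations, and no limiting argument. We also give a short proof of the matching lower bound for Lipschitz experts.
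\end{abstract}

\section{Introduction}

In sequential probability assignment, a \emph{player} forecasts a binary sequence and is compared with a class of \emph{experts} $\F\subseteq[0,1]^\X$. In each round $t=1,\dots,n$, an adversary shows a \emph{context} $x_t\in\X$, the player announces a probability $\ph_t\in[0,1]$, and the adversary picks an outcome $y_t\in\{0,1\}$. For $q\in[0,1]$, write $q[1]=q$ and $q[0]=1-q$. The \emph{logarithmic loss} is $\ell(q,y)=-\log q[y]$, and the player's \emph{regret} is
\[
  \mathrm{Reg}_n=\sum_{t=1}^n\ell(\ph_t,y_t)-\inf_{f\in\F}\sum_{t=1}^n\ell(f(x_t),y_t).
\]

\paragraph{Minimax Regret.}
The value of this game is the \emph{minimax regret}
\begin{equation}\label{eq:value}
  \Reg(\F)=\sup_{x_1}\inf_{\ph_1}\sup_{y_1}\cdots\sup_{x_n}\inf_{\ph_n}\sup_{y_n}\ \mathrm{Reg}_n .
\end{equation}
The main theorem of \citet{BFR20} controls it by the sequential entropy $\Ent$, which we recall in Section~\ref{sec:prelim}. It states that, for every $\X$ and $\F$,
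\begin{equation}\label{eq:bfr}
  \Reg(\F)\le\inf_{\gamma>0}\big\{4n\gamma+c\,\Ent\big\},
  \qquad c=\frac{2-\log2}{\log3-\log2}\approx3.22.
\end{equation}
The difficulty in proving \eqref{eq:bfr} is that a sequential cover is built for one tree of contexts. The player is not told a tree in advance, and so has no single cover over which to aggregate. The usual remedy is to apply a minimax theorem in every round, so that the adversary moves first. For the log loss this takes extra care, because the loss is unbounded.

\subsection{Overview of Results}
We show that this detour can be skipped. Assign to each history the largest total likelihood that the best experts can collect over the paths of a tree continuing it. The trees that follow the outcomes $0$ and $1$ can be chosen separately and then glued, so the values of the two children add up to at most the value of the parent. A player who predicts in proportion to these values therefore has a loss that telescopes. Only the value at the root remains. It is a supremum over fixed trees, and each tree can be handled with its own cover.

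This proves \eqref{eq:bfr} in its original generality, with the constants $4$ and $c$ replaced by $2$ and $1$. The improved constants are due to \citet{LAR24}; our contribution is the shorter proof.

\subsection{Related Work}
Without contexts, \citet{Sht87} showed that the minimax regret is the logarithm of the sum of maximal likelihoods, and that it is attained by normalized maximum likelihood. Sequential covers come from \citet{RST15} and were applied to the log loss by \citet{RS15}. The bound \eqref{eq:bfr} improved their rates by using self-concordance.

\citet{WHGS22} gave a short Bayesian proof of a bound of the same shape for \emph{global} sequential covers, which must serve all context sequences at once. A global cover yields a cover on every tree. Their hypothesis is thus stronger, and it removes the difficulty described above.

The closest work is \citet{LAR24}. They proved by duality that $\Reg(\F)$ is the logarithm of the largest Shtarkov sum over context trees, and deduced Theorem~\ref{thm:main} below. \citet[Lemma~1]{JPR25} extended the reduction to fixed trees to losses that are convex in the prediction.

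We borrow three things from earlier work. First, apart from a positive floor on the likelihood, our potential and predictor are the contextual Shtarkov sum and the contextual normalized maximum likelihood of \citet{LAR24}. Second, our covering step is theirs in unnormalized form; the idea of adding $\gamma$ to each probability appears in \citet{WHGS22} and \citet{BFR23}. Third, bounding regret by a one-step inequality for a potential is a standard method, developed for example in the relaxation framework of \citet{RSS12}. What we add is that the one-step inequality follows directly from the definition of this potential, so the value of the game never has to be computed.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states the bounds and compares the proofs. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:discussion} closes with two remarks.

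\section{Preliminaries}\label{sec:prelim}

\paragraph{Contexts.}
As in \citet{BFR20}, the available contexts may depend on the past. A \emph{history} of length $t$ is a sequence $h_t=(x_1,y_1,\dots,x_t,y_t)$ in which each $x_s$ lies in a prescribed nonempty set $\X_s(h_{s-1})\subseteq\X$. The suprema over contexts in \eqref{eq:value} range over these sets. The empty history is $h_0=\varnothing$. The class $\F$ is always nonempty.

\paragraph{Sequential Covers and Metric Entropy.}
A \emph{tree} $\bx$ of depth $d$ is a sequence of maps $x_1,\dots,x_d$, with $x_s$ defined on $\{0,1\}^{s-1}$. For a \emph{path} $\by\in\{0,1\}^d$, write $x_s(\by)=x_s(y_1,\dots,y_{s-1})$ and
\[
  \play=\big(x_1(\by),y_1,\dots,x_d(\by),y_d\big).
\]
For a history $h$ of length $t$, let $\T(h)$ be the nonempty set of $\X$-valued trees $\bx$ of depth $n-t$ such that the concatenation $(h,\play)$ is a history for every path $\by$. When $t=n$, this set contains only the empty tree, which has a single empty path.

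\begin{definition}[\citealp{RST15}]
Let $\bx\in\T(\varnothing)$. A finite set $V$ of real-valued trees of depth $n$ is a \emph{sequential cover} of $\F$ on $\bx$ at scale $\gamma$ if, for every $f\in\F$ and $\by\in\{0,1\}^n$, some $\bv\in V$ satisfies
\[
  |f(x_t(\by))-v_t(\by)|\le\gamma\qquad\text{for all }t\le n.
\]
With $\mathcal{N}_\infty(\F\circ\bx,\gamma)$ denoting the least size of such a set, the \emph{sequential entropy} is
\[
  \Ent=\sup_{\bx\in\T(\varnothing)}\log\mathcal{N}_\infty(\F\circ\bx,\gamma).
\]
\end{definition}
Finite covers exist, as one sees by rounding to a grid. We may take covers to be $[0,1]$-valued, since projection onto $[0,1]$ does not increase any of the distances above.

\paragraph{Likelihoods.}
For a history of length $n$, let $L(h_n)=\sup_{f\in\F}\prod_{t=1}^n f(x_t)[y_t]$. Then
\begin{equation}\label{eq:regret}
  \mathrm{Reg}_n=\sum_{t=1}^n\ell(\ph_t,y_t)+\log L(h_n).
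\end{equation}
The expression $\infty-\infty$ does not arise under any strategy used below, so our results hold whatever value is assigned to it.

\section{Minimax Regret Bounds}\label{sec:main}

\begin{theorem}[\citealp{BFR20}; constants of \citealp{LAR24}]\label{thm:main}
Every class $\F\subseteq[0,1]^\X$ satisfies
\[
  \Reg(\F)\le\inf_{\gamma>0}\big\{n\log(1+2\gamma)+\Ent\big\}.
\]
\end{theorem}

This implies \eqref{eq:bfr}, because $\log(1+2\gamma)\le2\gamma$, $c\ge1$, and the entropy is nonnegative. If $\Ent\le C\gamma^{-p}$, the choice $\gamma=n^{-\frac1{p+1}}$ gives
\begin{equation}\label{eq:rate}
  \Reg(\F)\le(2+C)\,n^{\frac p{p+1}}.
\end{equation}
\citet{BFR20} also showed that Lipschitz experts attain this rate. We reprove that result too.

\begin{theorem}[\citealp{BFR20}]\label{thm:lower}
Let $p$ be a positive integer, let every context set be $[0,1]^p$, and let $\F$ consist of all functions $[0,1]^p\to[0,1]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. Then $\Ent=\Theta(\gamma^{-p})$ in the range $0<\gamma\le1/3$, $n\ge\gamma^{-p}$, and for all $n\ge1$,
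\[
  \tfrac19\,n^{\frac p{p+1}}\le\Reg(\F)\le\mathcal{O}\big(n^{\frac p{p+1}}\big).
\]
The implied constants depend only on $p$.
\end{theorem}

The original proof of the entropy estimate likewise takes $n$ larger than $\gamma^{-p}$. Some such restriction is necessary, since for fixed $n$ the entropy grows only logarithmically in $1/\gamma$.

\subsection{Comparing to Previous Proofs}
The proof of \citet{BFR20} restricts the predictions to $[\delta,1-\delta]$, applies Sion's minimax theorem in each round, and lets $\delta\to0$. It then linearizes the loss by self-concordance and bounds an exponential moment of the resulting offset process, which takes several pages of calculus.

The proof of \citet{LAR24} has four steps:
\begin{enumerate}
\item[(i)] pass to the dual game by the minimax theorem, under a regularity condition on $\F$;
\item[(ii)] evaluate the dual game by solving an entropy maximization problem over distributions on paths;
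\item[(iii)] remove the regularity condition by smoothing $\F$, comparing both the regrets and the Shtarkov sums of the two classes, and taking a limit;
\item[(iv)] bound the Shtarkov sum on a fixed tree using a cover.
\end{enumerate}
We keep the short step (iv). Steps (i) and (ii) are replaced by inequality \eqref{eq:glue} and a telescoping sum. Step (iii) disappears because we floor the likelihood at $\gamma^n$, which keeps every denominator positive and costs nothing in step (iv).

\section{Proof of Theorem~\ref{thm:main}}\label{sec:upper}

Fix $\gamma>0$ and let $W=\max\{L,\gamma^n\}$. For a history $h$ of length $t\le n$, define
\[
  \Phi(h)=\sup_{\bx\in\T(h)}\ \sum_{\by\in\{0,1\}^{n-t}}W\big(h,\play\big).
\]
This number is positive and finite, and it equals $W(h)$ when $t=n$. We first bound the regret by $\log\Phi(\varnothing)$, and then bound $\Phi(\varnothing)$.

\subsection{Gluing Trees}
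For every history $h$ of length $t-1<n$ and every $x\in\X_t(h)$,
\begin{equation}\label{eq:glue}
  \Phi(h,x,0)+\Phi(h,x,1)\le\Phi(h).
\end{equation}
Indeed, take any $\bx^0\in\T(h,x,0)$ and $\bx^1\in\T(h,x,1)$. The tree with root $x$ that continues as $\bx^b$ after outcome $b$ belongs to $\T(h)$. Its sum in the definition of $\Phi(h)$ is the sum for $\bx^0$ plus the sum for $\bx^1$. Taking suprema over $\bx^0$ and $\bx^1$ gives \eqref{eq:glue}.

Let the player predict
\[
  \ph_t=\frac{\Phi(h_{t-1},x_t,1)}{\Phi(h_{t-1},x_t,0)+\Phi(h_{t-1},x_t,1)}\in(0,1).
\]
By \eqref{eq:glue}, either outcome gives $\ph_t[y_t]\ge\Phi(h_t)/\Phi(h_{t-1})$. Hence
\[
  \sum_{t=1}^n\ell(\ph_t,y_t)\le\sum_{t=1}^n\log\frac{\Phi(h_{t-1})}{\Phi(h_t)}=\log\Phi(\varnothing)-\log W(h_n).
\]
This holds against every adversary. Since $L\le W$, equation \eqref{eq:regret} yields
\begin{equation}\label{eq:root}
  \Reg(\F)\le\log\Phi(\varnothing).
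\end{equation}

\subsection{Applying Sequential Covering}
Fix $\bx\in\T(\varnothing)$, and let $V$ be a smallest $[0,1]$-valued cover of $\F$ on $\bx$ at scale $\gamma$. For each $f$ and $\by$, some $\bv\in V$ has $f(x_t(\by))[y_t]\le v_t(\by)[y_t]+\gamma$ for all $t$. Therefore
\[
  W(\play)\le\sum_{\bv\in V}\prod_{t=1}^n\big(v_t(\by)[y_t]+\gamma\big),
\]
where the floor in $W$ is accounted for because each product is at least $\gamma^n$.

Now sum over $y_n$, then $y_{n-1}$, and so on down to $y_1$. Since $v_t(\by)$ depends only on $y_1,\dots,y_{t-1}$, each summation turns the last remaining factor into $(v_t(\by)+\gamma)+(1-v_t(\by)+\gamma)=1+2\gamma$. Thus
\[
  \sum_{\by\in\{0,1\}^n}W(\play)\le(1+2\gamma)^n\,|V|.
\]
Taking the supremum over $\bx$ gives $\log\Phi(\varnothing)\le n\log(1+2\gamma)+\Ent$. Together with \eqref{eq:root}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

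Like \citet{BFR20}, we use experts that take small values on a grid. In place of their online-to-batch conversion and Assouad argument, we estimate a Shtarkov sum directly, as \citet{WHGS22} do for other classes. The following lemma is Shtarkov's classical argument, written on a tree.

\begin{lemma}\label{lem:shtarkov}
For every class $\F$ and every $\bx\in\T(\varnothing)$, we have $\Reg(\F)\ge\log S(\bx)$, where $S(\bx)=\sum_{\by}L(\play)$.
\end{lemma}
\begin{proof}
The likelihoods of any one expert sum to $1$, so $S(\bx)\ge1$ and $Q(\by)=L(\play)/S(\bx)$ is a probability distribution. Let the adversary follow $\bx$ and, after seeing $\ph_t$, choose $y_t$ so that $Q(y_t\mid y_1,\dots,y_{t-1})$ is positive and at least $\ph_t[y_t]$. Such an outcome exists, since otherwise $\ph_t$ would put mass greater than $1$ on the support of this conditional distribution. The resulting path has $Q(\by)>0$, and the player's total loss is at least $-\log Q(\by)$. By \eqref{eq:regret}, the regret is at least $\log S(\bx)$.
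\end{proof}

For an integer $m\ge1$, let $G_m=\{\frac1m,\frac2m,\dots,1\}^p$. For nonempty $A\subseteq G_m$, define
\[
  f_A(x)=\max\Big\{0,\ \tfrac1m-\min_{a\in A}\|x-a\|_\infty\Big\},
\]
and let $f_\varnothing=0$. Each $f_A$ belongs to $\F$, equals $1/m$ on $A$, and vanishes on $G_m\setminus A$.

\paragraph{Regret.}
Take $m=\lceil n^{\frac1{p+1}}\rceil$. Split the rounds into $\lceil n/m\rceil\le m^p$ consecutive blocks, all of length $m$ except that the last may be shorter. Give each block its own point of $G_m$, and let $\bx$ show that point throughout the block, regardless of the outcomes.

For a path $\by$, bound $L(\play)$ from below by the likelihood of $f_A$, where $A$ is the set of points whose blocks contain an outcome $1$. This likelihood is a product over blocks. An all-zero block contributes $1$, and any other block contributes its probability under independent $\mathrm{Bernoulli}(1/m)$ draws. The sum over $\by$ therefore factorizes, with a block of length $r$ contributing
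\[
  1+\big(1-(1-1/m)^r\big).
\]
This is always at least $1$, and it is at least $2-1/e$ when $r=m$. By Lemma~\ref{lem:shtarkov},
\[
  \Reg(\F)\ge\lfloor n/m\rfloor\log(2-1/e)\ge\frac{n}{2m}\cdot\frac49\ge\frac19\,n^{\frac p{p+1}},
\]
where we used $m\le n$ and $m\le2n^{\frac1{p+1}}$.

\paragraph{Entropy.}
For $0<\gamma\le1$, the class $\F$ has a $\gamma$-cover in the supremum norm of size at most $\exp(C_p\gamma^{-p})$, where $C_p$ depends only on $p$ \citep{KT59}. Composing this cover with any tree gives a sequential cover. Hence $\Ent\le C_p\gamma^{-p}$ for all $n$, and the upper bound on regret follows from \eqref{eq:rate}.

Conversely, let $\gamma\le1/3$ and $n\ge\gamma^{-p}$, and now take $m=\lfloor1/(3\gamma)\rfloor\ge1/(6\gamma)$. Since $m^p\le n$, some tree visits all of $G_m$ along one path. Any two of the $2^{m^p}$ experts $f_A$ differ by $1/m>2\gamma$ somewhere on that path, so they need different elements of a cover. Thus $\Ent\ge(6\gamma)^{-p}\log2$. \qed

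\section{Discussion}\label{sec:discussion}

The proof of Theorem~\ref{thm:main} does not use the exact formula for the minimax regret, but the formula follows from the same argument. Since $W\le L+\gamma^n$, inequality \eqref{eq:root} and Lemma~\ref{lem:shtarkov} give
\[
  \log\sup_{\bx}S(\bx)\le\Reg(\F)\le\log\Big(\sup_{\bx}S(\bx)+(2\gamma)^n\Big).
\]
Letting $\gamma\to0$ recovers Theorem~3.2 of \citet{LAR24} in the present setting.

The predictor in Section~\ref{sec:upper} is explicit, but it needs the horizon $n$ and a supremum over trees in every round. The argument gives no guarantee of computational efficiency.

\end{document}
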